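# Optimal Error Bounds for Reinforcement Learning with Localized and Factorized Stochastic Laws

Claude

*Autonomous unpublished manuscript*

**Abstract.** A law predicts some features of the next observation in some contexts, and a few laws can generate a vast class of environments. Sunehag and Hutter gave a convergence theorem, without a rate, for an optimistic agent all of whose stochastic laws dominate the truth. We replace it by a finite error bound that allows most of the laws to be wrong. Suppose that among $K$ laws, which may overlap arbitrarily, an unknown complete and optimistic set of at most $s$ laws is dominant with constant $c$. Then, with probability $1-\delta$ and for all $\varepsilon$ at once, our agent is $\varepsilon$-optimal at all but $O\big(\frac{K}{\varepsilon^2(1-\gamma)^3}\log\frac{2s}{c\delta}\big)$ time steps. A lower bound for deterministic agents matches this in all six parameters. Dominance must refer to the laws as independent factors: if the good laws only give correct marginals, exponentially many errors can be unavoidable.

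**Keywords:** reinforcement learning, stochastic laws, optimism, dominance, sample complexity

## 1 Introduction

In general reinforcement learning [7] the environment may depend on the entire history. If it belongs to a known finite class $\mathcal M$, an agent can be $\varepsilon$-optimal at all but $\tilde O(|\mathcal M|\varepsilon^{-2}(1-\gamma)^{-3})$ time steps, and the factor $|\mathcal M|$ is necessary in general [10]. To avoid this factor, Sunehag and Hutter [14, 15] build environments from laws, each of which is responsible for some features (factorization) in some contexts (localization). For deterministic laws their error bound is linear in the number $K$ of laws, although $|\mathcal M|$ may be exponential in $K$.

Less is known for stochastic laws. The main result of [15], its Theorem 2, assumes that the truth is absolutely continuous with respect to *every* law and that the generated class is optimistic. It concludes that the value of the optimistic agent converges to the optimal value. For classes containing wrong laws, [15] sketches a bound of order $K^2\varepsilon^{-2}\log(K/\delta)$ for $\gamma=0$, following [2], and leaves open whether the dependence on $K$ can be made linear.

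The later bounds we know of do not settle this. Those for factored Markov decision processes [11, 12] use the Markov property and a fixed division of the next state into factors. Those for general model classes in episodic problems [16, 19] multiply an eluder dimension by a logarithmic measure of class size. Both quantities are of order $K$ when there are $K/2$ contexts with two competing laws each, so the product is again quadratic.

We prove a bound that is linear in $K$ for every discount factor (Theorem 1). Only an unknown subset of the laws has to be dominant, and the truth need not belong to the generated class. The bound does not depend on the numbers of features, actions or observations, and it is optimal up to an absolute constant (Theorem 3). For the agent of [15] itself, we strengthen convergence of the errors to square summability (Theorem 2). We also show that the dominance assumption has to be made precise. If it is only imposed on marginals, then the convergence theorem of [15] fails, and with wrong laws present no agent has a bound polynomial in $K$ (Theorem 4).

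Several ingredients are borrowed. Exclusion by likelihood ratios appears in [13], tests against a running predictor in [3, 17], and the scoring of a predictor only when it takes part in [6]. We also use the cut-and-paste property of the Hellinger distance [1, 8], which was applied to sequential distributions in [4]. The main new step is a bounded score that divides the prediction error of a composite model among its laws, with no loss in the number of laws combined.

**Outline.** Section 2 fixes the setting and recalls two tools. Section 3 defines the agent and proves the upper and lower bounds. Section 4 contains our conclusions.

## 2 Background

We use the framework of [15], with small changes of notation. Logarithms are natural and $y_+=\max(y,0)$.

### 2.1 General reinforcement learning

At step $t$ the agent takes an action $a_t$ from a finite set and observes a feature vector $x_t$ from a finite set $\mathcal O=\times_{j=1}^m\mathcal O_j$. One feature is the reward $r(x_t)\in[0,1]$. The history is $h_t=a_1x_1\dots a_tx_t$. An environment $\nu$ gives a distribution $\nu(\cdot|h,a)$ on $\mathcal O$ for each history and action, and we put $\nu(h_t)=\prod_{i\le t}\nu(x_i|h_{i-1},a_i)$.

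As in [10, 15], an agent or policy $\pi$ is a deterministic map from histories to actions. Together with $\nu$ it induces a measure $P^\pi_\nu$ on infinite histories. For $\gamma\in[0,1)$, the value $V^\pi_\nu(h_t)$ is the expectation of $\sum_{i>t}\gamma^{i-t-1}r(x_i)$ when $\pi$ is run in $\nu$ from $h_t$, and $V^*_\nu=\max_\pi V^\pi_\nu$. The true environment is $\mu$. Time $t$ is an *$\varepsilon$-error* if

$$\Delta_t:=V^*_\mu(h_t)-V^\pi_\mu(h_t)>\varepsilon .$$

### 2.2 Test supermartingales and the Hellinger distance

A *test supermartingale* is a nonnegative supermartingale with $M_0=1$. Ville's inequality states that $P(\sup_t\log M_t\ge z)\le e^{-z}$. For distributions $p,q$ on $\mathcal O$ let

$$d(p,q)=1-\sum_x\sqrt{p(x)q(x)}=\frac12\sum_x\big(\sqrt{p(x)}-\sqrt{q(x)}\big)^2 .$$

Since $\sqrt d$ is a metric,

$$d(q,q')\le 2d(p,q)+2d(p,q'). \tag{1}$$

## 3 Environments defined by stochastic laws

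We first restate the notions of [15] in terms of scopes.

**Definition 1 (Laws and tilings).** *A law $\tau$ assigns to each $(h,a)$ a scope $J_\tau(h,a)\subseteq\{1,\dots,m\}$ and a distribution $\tau(\cdot|h,a)$ for the features in the scope. It is awake if the scope is nonempty. A tiling at $(h,a)$ is a set $C$ of awake laws whose scopes partition $\{1,\dots,m\}$. Its prediction is*

$$\nu_C(x|h,a)=\prod_{\tau\in C}\tau(x_{J_\tau(h,a)}|h,a).$$

When $(h,a)$ is clear, we write $\tau(x)$ for the term belonging to $\tau$.

**Definition 2 (Generated environments).** *A finite set $S$ of laws is complete if it contains a tiling at every $(h,a)$. Then $\Xi(S)$ consists of the environments that agree at each $(h,a)$ with the prediction of some tiling in $S$. We let $U_S(h)=\max_{\nu\in\Xi(S)}V^*_\nu(h)$ for complete $S$, and $U_S=0$ otherwise. A complete set $S$ is optimistic if $U_S(h)\ge V^*_\mu(h)$ for all $h$.*

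The last condition is the optimism assumption of [15, Theorem 2]. Note that $U_S$ increases with $S$. Tilings are chosen separately at each $(h,a)$, so for complete $S$ the function $U_S$ is the optimal value of a discounted control problem in which one chooses both an action and a tiling. Hence the maximum exists, and

$$U_S(h)=\max_{a}\ \max_{\text{tilings }C\subseteq S}\ \sum_x\nu_C(x|h,a)\big(r(x)+\gamma U_S(hax)\big). \tag{2}$$

**Definition 3 (Restrictions, factors and dominance).** *A law $\tau$ is a restriction of an environment $\rho$ if, for all $(h,a)$, the features in its scope have distribution $\tau(\cdot|h,a)$ under $\rho(\cdot|h,a)$. It is a factor of $\rho$ if these features are also independent of the remaining ones under $\rho(\cdot|h,a)$.*

*Let $1\ge c_0\ge c_1\ge\dots>0$. We call $\tau$ $(c_t)$-dominant if it is a factor of some $\rho$ with $\rho(h_t)\ge c_t\mu(h_t)$ for all $t$ and $h_t$. If $c_t=c$ for all $t$, we call it $c$-dominant. We call $\mu$ absolutely continuous with respect to $\tau$ if $\tau$ is a factor of some $\rho$ with $P^\pi_\mu\ll P^\pi_\rho$ for all $\pi$.*

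Different laws may use different environments $\rho$, and the agent need not know them. Restrictions and factors coincide for deterministic laws and for laws that predict all features when awake. The definition of dominance in [15] speaks of restrictions, but the proof there takes the dominating environments from the generated class. A generated environment that uses $\tau$ whenever it is awake has $\tau$ as a factor. Example 2 below shows that restrictions alone are not enough.

**Example 1 (Exact, estimated and approximate laws).** A factor of $\mu$ is $1$-dominant. This includes every deterministic law that is always right, so deterministic and stochastic laws can be mixed freely. If the features are independent Bernoulli processes, the Krichevsky–Trofimov estimator for one feature is $(c_t)$-dominant with $c_t=1/(2\sqrt t)$ for $t\ge1$ [18]. If $\tau\ge e^{-\zeta}\tau'$ for a factor $\tau'$ of $\mu$ with the same scopes, then $\tau$ is $(c_t)$-dominant with $c_t=e^{-\zeta t}$.

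**Excluding stochastic laws.** Let $\mathcal T$ be a set of $K$ laws, listed in a fixed order. Laws with overlapping scopes are hard to compare in pairs, so we compare each law with a common predictor.

For each complete $S\subseteq\mathcal T$, fix tilings $C_S(h,a)\subseteq S$, and let $\nu^S\in\Xi(S)$ be the resulting environment. Let $\xi(h)$ be the average of the numbers $\nu^S(h)$ and of the probability of $h$ under uniformly random observations. The average has at most $2^K$ terms. Thus $\xi$ is a strictly positive environment with

$$\xi(h)\ge 2^{-K}\nu^S(h)\qquad\text{for every complete }S. \tag{3}$$

Given a distribution $q$ on $\mathcal O$, a tiling $C$ and a law $\tau\in C$, let $q^{C,\tau}(x)$ be the conditional $q$-probability of $x_{J_\tau}$ given the features of $x$ covered by the earlier laws of $C$. If the condition has probability zero, use the uniform distribution. By the chain rule, $q=\prod_{\tau\in C}q^{C,\tau}$.

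**Definition 4 (Optimistic agent with scores).** *Let $1\le\ell_0\le\ell_1\le\dots$ be integer thresholds. Every law starts with score $E_0(\tau)=1$, and the active laws at time $t$ are*

$$\mathcal T_t=\{\tau\in\mathcal T:\log E_t(\tau)<\ell_t\}.$$

*At step $t$ the agent picks an action $a_t$ and a tiling $C_t$ attaining the maximum in (2) for $\mathcal T_{t-1}$ and $h_{t-1}$. Write*

$$\nu_t=\nu_{C_t}(\cdot|h_{t-1},a_t),\qquad p_t=\xi(\cdot|h_{t-1},a_t).$$

*After observing $x_t$, it multiplies the score of each $\tau\in C_t$ by*

$$e_t(\tau)=\frac{2}{1+\sqrt{\tau(x_t)/p_t^{C_t,\tau}(x_t)}}\in(0,2] \tag{4}$$

*and leaves the other scores unchanged. If $\mathcal T_{t-1}$ is not complete, it takes a default action, and we set $C_t=\emptyset$ and $\nu_t=p_t$.*

Ties are broken by any deterministic rule. In the terminology of [15], this agent combines an optimistic decision function with the hypothesis classes $\Xi(\mathcal T_t)$. We also allow $\ell_t=\infty$ for all $t$, which gives the agent of [15, Theorem 2].

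**Error analysis.** Our main result says that the agent obtains the value promised by any small complete set of dominant laws, whatever the other laws predict.

**Theorem 1 (Finite error bound for stochastic laws).** *Let $\mathcal T$ be a set of $K$ laws. Suppose that some complete $S\subseteq\mathcal T$ with $|S|\le s$ consists of $(c_t)$-dominant laws. Let $\delta\in(0,1)$, and let $\pi$ be the agent of Definition 4 with $\ell_t=\lceil\log\frac{5s}{c_t\delta}\rceil$. Then, with probability at least $1-\delta$,*

$$\sum_{t=0}^T\big(U_S(h_t)-V^\pi_\mu(h_t)\big)_+^2\le\frac{1100\,K\ell_T}{(1-\gamma)^3}\qquad\text{for all }T. \tag{5}$$

*In particular, suppose that $S$ is optimistic and $c_t=c$. Then, with probability at least $1-\delta$, simultaneously for all $\varepsilon>0$, the number of $\varepsilon$-errors is at most*

$$\frac{1100\,K}{\varepsilon^2(1-\gamma)^3}\Big\lceil\log\frac{5s}{c\delta}\Big\rceil. \tag{6}$$

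The agent is told neither $S$ nor $\varepsilon$, and $s=K$ is always a valid choice. For the estimators of Example 1, the right side of (5) grows logarithmically in $T$.

The proof uses three lemmas, which hold for any thresholds. The first protects good laws from exclusion. The second bounds prediction errors by scores, and the third bounds value errors by prediction errors. We write $\mu_t=\mu(\cdot|h_{t-1},a_t)$. Probabilities refer to $P^\pi_\mu$ unless stated otherwise.

**Lemma 1 (Scores of factors).** *Let $\tau$ be a factor of $\rho$ and let $S\subseteq\mathcal T$ be complete. Put $C'_t=C_S(h_{t-1},a_t)$ and*

$$F_T(\tau)=\prod_{t\le T:\ \tau\in C'_t}\frac{\mu_t^{C'_t,\tau}(x_t)}{\tau(x_t)} .$$

*Then $E_T(\tau)$ and $F_T(\tau)$ are test supermartingales under $P^\pi_\rho$.*

*Proof.* Fix $(h,a)$, a distribution $q$ and a tiling $C\ni\tau$. Under $\rho(\cdot|h,a)$, condition on the features covered by the earlier laws of $C$. They lie outside the scope of $\tau$, so $x_{J_\tau}$ still has distribution $\tau$. Moreover, $q^{C,\tau}$ is now a fixed distribution for $x_{J_\tau}$. Hence $\mathbb E_\rho[q^{C,\tau}(x)/\tau(x)]\le1$.

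Taking $q=\mu_t$ proves the claim for $F$. For $E$, the inequality $1+y\ge2\sqrt y$ gives $e_t(\tau)\le(p_t^{C_t,\tau}(x_t)/\tau(x_t))^{1/4}$. Take $q=p_t$ and apply Jensen's inequality. ∎

**Lemma 2 (Scores pay for prediction errors).** *Let $R_T=\log\frac{\mu(h_T)}{\xi(h_T)}$ and $L_T=\sum_{\tau\in\mathcal T}\log E_T(\tau)$. There is a random variable $Z\ge0$ with $P(Z\ge z)\le2e^{-z}$ such that, almost surely, for all $T$,*

$$\sum_{t=1}^T d(\mu_t,\nu_t)\le 9R_T+8L_T+10Z .$$

*Proof.* Fix a step with $C=C_t\neq\emptyset$ and write $p=p_t$. For $I\subseteq C$ define

$$q_I(x)=\prod_{\tau\in I}\tau(x)\prod_{\tau\in C\setminus I}p^{C,\tau}(x).$$

This is a product of successive conditional distributions, so it is a distribution on $\mathcal O$. We have the cut-and-paste identity $q_Iq_{C\setminus I}=p\,\nu_t$. Together with (1), it gives

$$d(p,\nu_t)=d(q_I,q_{C\setminus I})\le2d(p,q_I)+2d(p,q_{C\setminus I}).$$

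So the average of $d(p,q_I)$ over all $I\subseteq C$ is at least $d(p,\nu_t)/4$. Expanding the product of the reciprocals of (4), we obtain

$$\sum_xp(x)\prod_{\tau\in C}\frac{1+\sqrt{\tau(x)/p^{C,\tau}(x)}}{2}
=2^{-|C|}\sum_{I\subseteq C}\sum_x\sqrt{p(x)q_I(x)}\le1-\frac{d(p,\nu_t)}4. \tag{7}$$

If $C=\emptyset$, the two ends of (7) both equal $1$.

Now consider

$$M_T=\prod_{t\le T}\sqrt{\frac{p_t(x_t)}{\mu_t(x_t)}}\;e^{d(\mu_t,p_t)},\qquad
M'_T=\prod_{t\le T}\frac{p_t(x_t)}{\mu_t(x_t)}\cdot\frac{e^{d(p_t,\nu_t)/4}}{\prod_{\tau\in C_t}e_t(\tau)} .$$

Both are test supermartingales because $(1-y)e^y\le1$. For $M$ this is the standard argument from the definition of $d$ (see e.g. [5]), and for $M'$ it follows from (7). Let $Z=\sup_T\max(\log M_T,\log M'_T)$. Ville's inequality gives the tail bound. Taking logarithms yields

$$\sum_{t\le T}d(\mu_t,p_t)\le\tfrac12R_T+Z,\qquad\sum_{t\le T}d(p_t,\nu_t)\le4(R_T+L_T+Z).$$

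The claim follows from (1). ∎

**Lemma 3 (From predictions to values).** *Let $\sigma_T$ be the number of $t\in\{1,\dots,T\}$ with $\mathcal T_t\ne\mathcal T_{t-1}$. There is a random variable $Z'\ge0$ with $P(Z'\ge z)\le e^{-z}$ such that, for all $T$,*

$$(1-\gamma)^3\sum_{t=0}^T\big(U_{\mathcal T_t}(h_t)-V^\pi_\mu(h_t)\big)_+^2\le32\sum_{t=1}^Td(\mu_t,\nu_t)+2(1+\sigma_T)+3Z'.$$

*Proof.* For $u,v,\lambda\in[0,1]$ let

$$g_\lambda(u,v)=\lambda(u-v)-\lambda^2u(1-u),\qquad\phi(u,v)=\max_{\lambda\in[0,1]}g_\lambda(u,v).$$

The function $\phi$ is jointly convex, takes values in $[0,1]$ and vanishes when $u\le v$. The choice $\lambda=(u-v)_+$ shows that $\phi(u,v)\ge\frac34(u-v)_+^2$.

We first show that, for distributions $p,q$ and functions $Y,Y':\mathcal O\to[0,1]$,

$$\phi(\mathbb E_qY,\mathbb E_pY')\le\mathbb E_p\phi(Y,Y')+12\,d(p,q). \tag{8}$$

Put $u=\mathbb E_qY$, $v=\mathbb E_pY'$, $d=d(p,q)$ and $y=(\mathbb E_p(Y-u)^2)^{1/2}$. With $w=\sqrt p-\sqrt q$ we have $p-q=2\sqrt p\,w-w^2$ and $\sum_xw^2=2d$. By Cauchy–Schwarz and $|Y-u|\le1$,

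$$\mathbb E_p(Y-u)=\sum_x(p-q)(Y-u)\ge-2y\sqrt{2d}-2d .$$

The coefficient $b=\lambda+\lambda^2(2u-1)$ lies in $[0,2\lambda]$. Therefore

$$\mathbb E_pg_\lambda(Y,Y')-g_\lambda(u,v)=b\,\mathbb E_p(Y-u)+\lambda^2y^2\ge\lambda^2y^2-4\lambda y\sqrt{2d}-4d\ge-12d .$$

Using $g_\lambda\le\phi$ and maximizing over $\lambda$ proves (8).

Next define

$$u_t=(1-\gamma)U_{\mathcal T_t}(h_t),\qquad u'_t=(1-\gamma)U_{\mathcal T_{t-1}}(h_t),\qquad v_t=(1-\gamma)V^\pi_\mu(h_t),$$

and let $W_t=\phi(u_t,v_t)$, $W'_t=\phi(u'_t,v_t)$ and $d_t=d(\mu_t,\nu_t)$. Given $h_{t-1}$, regard

$$Y=(1-\gamma)r(x_t)+\gamma u'_t,\qquad Y'=(1-\gamma)r(x_t)+\gamma v_t$$

as functions of $x_t$. Convexity and $\phi(r,r)=0$ give $\phi(Y,Y')\le\gamma W'_t$. We always have $v_{t-1}=\mathbb E_{\mu_t}Y'$. If $\mathcal T_{t-1}$ is complete, then $u_{t-1}=\mathbb E_{\nu_t}Y$ by (2), and (8) gives

$$W_{t-1}\le\gamma\,\mathbb E[W'_t\,|\,h_{t-1}]+12d_t. \tag{9}$$

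If $\mathcal T_{t-1}$ is not complete, then $W_{t-1}=0$ and (9) is trivial.

Since $2-W_{t-1}\ge1$, (9) implies $\mathbb E[2-\gamma W'_t\,|\,h_{t-1}]\le(2-W_{t-1})e^{12d_t}$. Hence

$$M''_T=\prod_{t=1}^T\frac{2-\gamma W'_t}{2-W_{t-1}}\,e^{-12d_t}$$

is a test supermartingale. Let $Z'=\sup_T\log M''_T$.

We have $W'_t=W_t$ unless the active set changes. When it does change, replacing $W'_t$ by $W_t$ alters $\log(2-\gamma W'_t)$ by at most $\log2$. The logarithm has slope at least $\frac12$ on $[1,2]$, so

$$\log(2-\gamma W_t)\ge\log(2-W_t)+\tfrac{1-\gamma}2W_t,\qquad\log(2-W_0)\le\log2-\tfrac12W_0 .$$

Telescoping and using $\log(2-W_T)\ge0$, we find

$$Z'\ge\log M''_T\ge\frac{1-\gamma}2\sum_{t=0}^TW_t-(1+\sigma_T)\log2-12\sum_{t=1}^Td_t .$$

Insert $W_t\ge\frac34(u_t-v_t)_+^2$ and multiply by $\frac83$. ∎

*Proof of Theorem 1.* Let $\eta=\delta/(5s)$, so that $c_te^{\ell_t}\ge1/\eta$. Fix $\tau\in S$ with its dominating environment $\rho$, and let $X$ be either $E(\tau)$ or $F(\tau)$. Let $B$ be the set of histories $h_t$ of positive $P^\pi_\mu$-probability at which $X_t\ge e^{\ell_t}$ for the first time. By Lemma 1 and optional stopping,

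$$\sum_{h_t\in B}\mu(h_t)\le\sum_{h_t\in B}\frac{\rho(h_t)}{c_t}\le\eta\sum_{h_t\in B}\rho(h_t)X_t\le\eta .$$

So, outside an event of probability at most $(2s+3)\eta\le\delta$, we have $Z,Z'\le\ell_0$ and

$$E_t(\tau)<e^{\ell_t},\qquad F_t(\tau)<e^{\ell_t}\qquad\text{for all }t\text{ and all }\tau\in S.$$

Assume this from now on. Then $S\subseteq\mathcal T_t$, and hence $U_S\le U_{\mathcal T_t}$, for all $t$. It remains to bound $R_T$, $L_T$ and $\sigma_T$. We use $\log2\le0.35\,\ell_T$, which holds because $\ell_T\ge2$.

The chain rule gives $\mu(h_T)/\nu^S(h_T)=\prod_{\tau\in S}F_T(\tau)$. By (3),

$$R_T\le K\log2+\sum_{\tau\in S}\log F_T(\tau), \tag{10}$$

and so $R_T\le1.35K\ell_T$.

A score changes only while its law is active, and one step can at most double it. Thus

$$L_T\le K(\ell_T+\log2), \tag{11}$$

and so $L_T\le1.35K\ell_T$.

An inactive law can return only when the threshold increases, which happens at most $\ell_T-1$ times up to time $T$. Each law therefore leaves at most $\ell_T$ times, and

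$$1+\sigma_T\le(K+1)\ell_T. \tag{12}$$

Lemma 2 now gives $\sum_{t\le T}d(\mu_t,\nu_t)\le33K\ell_T$. The right side of Lemma 3 is then at most $(32\cdot33+4+3)K\ell_T\le1100K\ell_T$, which proves (5). If $S$ is optimistic, each $\varepsilon$-error contributes more than $\varepsilon^2$ to the sum in (5). This proves (6). ∎

**Absolute continuity.** The same lemmas apply when no dominance constants are available. Part (a) of the next theorem sharpens the conclusion $\Delta_t\to0$ of [15, Theorem 2]. Part (b) admits wrong laws, at the price of an error count that grows as slowly as we like.

**Theorem 2 (Almost sure bounds).** *Let $S\subseteq\mathcal T$ be complete and optimistic, and let $\mu$ be absolutely continuous with respect to every law in $S$.*

*(a) If $S=\mathcal T$ and $\ell_t=\infty$ for all $t$, then $\sum_{t=0}^\infty\Delta_t^2<\infty$ almost surely.*

*(b) If the thresholds are finite and tend to infinity, then $\sum_{t=0}^T\Delta_t^2=O(\ell_T)$ almost surely.*

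*Proof.* For $\tau\in S$, Lemma 1 and Ville's inequality show that $E(\tau)$ and $F(\tau)$ are almost surely bounded under the corresponding $P^\pi_\rho$, and hence under $P^\pi_\mu$. By (10), $\sup_TR_T<\infty$ almost surely. Also $Z$ and $Z'$ are almost surely finite.

In case (a) we further have $\sup_TL_T<\infty$ and $\sigma_T=0$. In case (b), (11) and (12) hold on every history, and almost surely $S\subseteq\mathcal T_t$ for all but finitely many $t$. In both cases Lemmas 2 and 3 give the claim. ∎

**A matching lower bound.** For $\delta\le1/300$ and the other parameters in the ranges below, the next bound is within an absolute constant of (6). In particular, the terms $K\log s$ and $K\log(1/c)$ are both necessary. Delays before and after each decision produce the horizon dependence, as in [9, 10].

**Theorem 3 (Lower bound).** *Let $s\ge1$, $K\ge2s$, $c\in(0,1]$, $\gamma\in[0,1)$, $0<\delta\le\frac1{10}$ and $0<\varepsilon\le\frac1{32(1-\gamma)}$. There is a set $\mathcal T$ of at most $K$ laws, with two actions and one binary feature, that has the following property. Suppose that an agent makes at most $N$ $\varepsilon$-errors, with probability at least $1-\delta$, in every $\mu$ for which $\mathcal T$ contains a complete optimistic set of at most $s$ $c$-dominant laws. Then*

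$$N\ge\frac{2^{-18}K}{\varepsilon^2(1-\gamma)^3}\log\frac{s}{150\,c\,\delta}.$$

*Proof.* Put $n=\lfloor K/s\rfloor-1$, $H=\lceil\frac1{4(1-\gamma)}\rceil$ and $\beta=8\varepsilon(1-\gamma)$. Then $sn\ge K/3$ and $\beta\le\frac14$. Bernoulli's inequality gives $\gamma^{2H-2}>\frac12$, where $0^0=1$.

*The laws.* Time is divided into rounds of $2H-1$ steps, and the rounds cycle through the *sites* $(i,j)\in\{1,\dots,s\}\times\{1,\dots,n\}$. The first $H-1$ rewards of a round are $0$. At step $H$ the agent decides between a safe and a risky action and receives a Bernoulli reward. This reward is repeated for the remaining $H-1$ steps. No other action matters.

The safe action has success probability $\frac12$. The risky one has success probability $\frac12+\beta$ at good sites and $\frac12-\beta$ at bad sites. For $\theta\in\{0,\dots,n\}^s$, let $\mu_\theta$ be the environment in which $(i,j)$ is good exactly when $\theta_i=j$, and write $P_\theta=P^\pi_{\mu_\theta}$.

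For $0\le j\le n$, the law $\tau_{ij}$ is awake in the rounds at sites $(i,\cdot)$, where it predicts as $\mu_\theta$ does when $\theta_i=j$. There are $s(n+1)\le K$ laws. The set $S_\theta=\{\tau_{i\theta_i}:i\le s\}$ consists of factors of $\mu_\theta$, and $\Xi(S_\theta)=\{\mu_\theta\}$. So the agent's guarantee applies to every $\mu_\theta$.

*Wrong decisions.* A decision is wrong for $\theta$ if it is risky at a bad site or safe at a good one. The agent is deterministic, so its decision is already determined at the start of the round. A wrong decision therefore costs at least $\beta H\gamma^{2H-2}>\varepsilon$ at each of the $H$ histories leading up to it.

Let $G_\theta$ be the event that at most $N/H$ decisions are wrong for $\theta$. Then $P_\theta(G_\theta)\ge1-\delta$. These events are pairwise disjoint, since any two of the environments disagree on a site that is visited infinitely often. Let $N_{ij}$ be the total number of risky decisions at $(i,j)$, and put $k=\lfloor4N/(Hsn)\rfloor$. On $G_\theta$, at most $sn/4$ bad sites have $N_{ij}>k$.

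*Change of measure.* Let $\theta_i=0$, and let $\theta'$ be $\theta$ with $\theta_i$ replaced by $j\ge1$. Draw in advance an independent sequence of outcomes for each site and action. Only the risky sequence at $(i,j)$ has different distributions under $\theta$ and $\theta'$. Let $\Lambda_l$ be the likelihood ratio of $\theta$ to $\theta'$ for its first $l$ entries. Then

$$\mathbb E_\theta\Lambda_k=\mathbb E_{\theta'}\Lambda_k^2=\chi^k,\qquad\chi=1+\frac{4\beta^2}{1/4-\beta^2}\le e^{22\beta^2}.$$

The event $D_{\theta ij}=G_\theta\cap\{N_{ij}\le k\}$ does not depend on the entries of this sequence after the $k$-th. By Cauchy–Schwarz,

$$P_{\theta'}(G_\theta)\ge P_{\theta'}(D_{\theta ij})\ge\chi^{-k}P_\theta(D_{\theta ij})^2. \tag{13}$$

*Dependence on $s$ and $\delta$.* Let $w$ be the distribution under which the $\theta_i$ are independent, equal to $0$ with probability $\frac12$, and otherwise uniform on $\{1,\dots,n\}$. In (13) we then have $w(\theta')=w(\theta)/n$. Draw $\theta$ from $w$ and, independently, a uniform site $(i,j)$. Set $Q=\mathbf 1[\theta_i=0]\,P_\theta(D_{\theta ij})$. The bound on the number of bad sites with $N_{ij}>k$ gives

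$$\mathbb EQ\ge\tfrac{1-\delta}2-\tfrac14\ge\tfrac15 .$$

For fixed $\theta'$, disjointness shows that the probabilities $P_{\theta'}(G_\theta)$ with $\theta\ne\theta'$ sum to at most $\delta$. Average over $\theta'\sim w$, and keep only those $\theta$ that arise by setting one nonzero coordinate of $\theta'$ to zero. By (13),

$$\delta\ge\chi^{-k}\sum_\theta\frac{w(\theta)}n\sum_{i:\,\theta_i=0}\ \sum_{j=1}^nP_\theta(D_{\theta ij})^2=\chi^{-k}s\,\mathbb EQ^2\ge\frac{s}{25\chi^k}. \tag{14}$$

*Dependence on $c$.* We claim that $\chi^k\ge1/(6c)$, and may assume $c<\frac16$. For $\theta=0$ all sites are bad, so some site has $P_0(N_{ij}\le k)\ge\frac34(1-\delta)>0.6$. Choose $T$ such that, with $P_0$-probability at least $0.6$, there are at most $k$ risky decisions at this site and none after step $T$. Let $\theta'$ make only this site good.

Define $\mu$ to follow $\mu_0$ until step $T$ is over or the ratio $\Lambda$ of the outcomes observed at this site exceeds $1/(3c)$, whichever comes first. Afterwards $\mu$ follows $\mu_{\theta'}$. One outcome multiplies $\Lambda$ by at most $3$, so $\mu_{\theta'}(h)\ge c\mu(h)$ for all $h$. No decision has a higher success probability in $\mu$ than in $\mu_{\theta'}$, where the best probability can be obtained in every round. Hence $V^*_\mu\le V^*_{\mu_{\theta'}}$. So $S_{\theta'}$ is optimistic and $c$-dominant for $\mu$, and the agent's guarantee applies to $\mu$.

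Under $P_0$ the sequence $\Lambda_l$ is a submartingale. By Doob's inequality, $P_0(\max_{l\le k}\Lambda_l>\frac1{3c})\le3c\chi^k$. Thus, with $P_0$-probability at least $0.6-3c\chi^k$, the observed ratio never exceeds $1/(3c)$ and the agent makes no risky decision at the site after step $T$. Along such histories $\mu$ and $\mu_0$ make identical predictions, so the event has the same probability in $\mu$. There it entails infinitely many $\varepsilon$-errors. Hence $0.6-3c\chi^k\le\delta\le0.1$, which proves the claim.

Combining the claim with (14) gives $e^{44\beta^2k}\ge\chi^{2k}\ge s/(150c\delta)$. Finally,

$$N\ge\frac{kHsn}4\ge\frac{kK}{48(1-\gamma)},$$

and the theorem follows because $48\cdot44\cdot64<2^{18}$. ∎

**Laws that only give marginals.** We now show that factors cannot be replaced by restrictions in Definition 3.

**Example 2 (Correct marginals with a wrong product).** Let $\gamma>0$. There are $m\ge2$ binary features, the first being the reward, and rounds have two steps. In the first step the agent chooses between two actions.

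- After the safe action, the observation is uniform on $\{0,1\}^m$. The reward in the second step is Bernoulli with mean $\frac14$.
- After the risky action, the observation is uniform on the vectors of even parity. The reward in the second step is the parity of that observation.

The other features of the second step are $0$. Call this environment $\mu_\emptyset$.

Let $\kappa$ be the law that predicts all features by these rules, except that it is asleep for the risky action in a first step. Add $m$ laws that are awake exactly then, each saying that one bit is uniform. All these laws are restrictions of $\mu_\emptyset$ itself. They generate a single environment, in which the risky action earns a second reward of mean $\frac12$, so the set is optimistic. The agent of [15] always takes the risky action and has $\Delta_t\ge\gamma/4$ at the start of every round.

One might hope that a better agent could detect such wrong products quickly. This is impossible, even when the good laws generate exactly the true environment.

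**Theorem 4 (Restrictions are exponentially harder).** *Let $m,n\ge2$ and $0<\varepsilon<\gamma/4$. There is a set $\mathcal T$ of $K=2mn+1$ laws, with two actions and $m$ binary features, that has the following property. For every agent there are an environment $\mu$ and a complete set $S\subseteq\mathcal T$ of restrictions of $\mu$, with $\Xi(S)=\{\mu\}$, such that the agent makes at least $\lfloor n^m/2\rfloor$ $\varepsilon$-errors with probability at least $\frac12$. For $n=2$ this number is $2^{(K-5)/4}$.*

*Proof.* Let the rounds of Example 2 cycle through the contexts $b\in\{1,\dots,n\}^m$. Let $\mu_{b^*}$ equal $\mu_\emptyset$, except that in context $b^*$ the risky action produces a uniform vector. Besides $\kappa$, take two laws for each $j\le m$ and $i\le n$. They can be awake only for the risky action in a first step.

- The law $\alpha_{ji}$ is awake if $b_j=i$. It says that bit $j$ is uniform.
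- The law $\omega_{ji}$ is awake if $b_j\neq i$. It says that the whole vector is uniform among those of even parity.

Let $S$ consist of $\kappa$ and of all $\alpha_{ji}$ and $\omega_{ji}$ with $i=b^*_j$. Each of these is a restriction of $\mu_{b^*}$. In context $b^*$, the $\alpha$-laws of $S$ form its only tiling for the risky action. In any other context one of them is asleep and some $\omega$-law of $S$ is awake, so the tilings are single $\omega$-laws. Hence $\Xi(S)=\{\mu_{b^*}\}$. In $\mu_{b^*}$, the safe action in context $b^*$ and the risky action in any other context each cost $\gamma/4>\varepsilon$.

Run the agent in $\mu_\emptyset$. Let $B$ be the set of the first $\lfloor n^m/2\rfloor$ distinct contexts in which it takes the risky action, or of all such contexts if there are fewer. By averaging, some $b^*$ lies outside $B$ with probability at least $\frac12$. Couple the runs in $\mu_\emptyset$ and $\mu_{b^*}$ so that they agree until the first risky action in context $b^*$. If $b^*\notin B$, then in $\mu_{b^*}$ the agent either takes the risky action in $\lfloor n^m/2\rfloor$ other contexts or takes the safe action at every visit to $b^*$. Both cases give the required errors. ∎

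The exponent $m$ is sharp. For each set $C$ of between $1$ and $m$ laws, form a composite law that is awake when $C$ is a tiling and then predicts $\nu_C$. There are at most $K^m$ composite laws. If $\Xi(S)=\{\mu\}$, those formed from $S$ are factors of $\mu$ and make up a complete optimistic set. Theorem 1 then gives $O(K^m\log K)$ errors for fixed $m,\varepsilon,\gamma,\delta$, while Theorem 4 gives $\Omega(K^m)$.

**The case $\gamma=0$.** In the setting of the quadratic estimate in [15], restrictions do suffice. Let $S$ be a complete set of restrictions of $\mu$. Replace each law in $\mathcal T$ by its reward marginal, which is asleep when the reward is outside the law's scope. Predictions still depend on the full history, but $\mu_t$, $\nu_t$, $p_t$ and all likelihoods now refer to rewards only. Tilings are then single laws, and Lemma 1 holds with $\rho=\mu$ for every $\tau\in S$. Since $\gamma=0$, each conditional expectation in Lemmas 2 and 3 involves only the next reward, and $U_S=V^*_\mu$. The proof of Theorem 1 therefore applies with $c=1$. It gives at most $1100K\varepsilon^{-2}\lceil\log(5s/\delta)\rceil$ errors with probability at least $1-\delta$.

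## 4 Conclusions

Stochastic laws reduce the complexity of reinforcement learning just as deterministic laws do. The number of errors is linear in the number of laws, even if most laws are wrong, their scopes overlap, and the good ones merely dominate the truth. For deterministic agents the optimal order is $K\varepsilon^{-2}(1-\gamma)^{-3}\log(s/(c\delta))$. When future rewards matter, this reduction depends on the good laws being factors, since correct marginals alone can leave exponentially many combinations to test.

Our agent is not computationally efficient: it plans exactly and averages over subsets of laws. Efficient versions, and the optimal bounds for randomized agents, remain open.
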